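# Elasticities of Inefficiency in Nonparametric Stochastic Frontier Models: Asymptotic Normality and Minimax Rates without Moments of the Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Simar, Van Keilegom and Zelenyuk estimate the elasticities of mean inefficiency when the noise is symmetric and inefficiency belongs to an unspecified scale family. Their limit theorem needs seven moments, nonzero skewness, smooth nuisance functions and a fixed level of inefficiency. We show that the elasticities are identified for every symmetric noise exactly when the inefficiency law is asymmetric. We then estimate them from the phase of the conditional characteristic function. Inefficiency needs finitely many moments. The noise needs none, and its law may vary discontinuously within a tight family. Under a non-degeneracy condition and suitable bandwidths, the studentized estimator is asymptotically normal. It remains so as mean inefficiency $a$ tends to zero, provided the inefficiency law has a first nonzero odd cumulant of some order $k\ge3$.

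With $q$ covariates and log mean inefficiency of known smoothness $s>1$, the minimax rate is $(na^{2k})^{-(s-1)/(2s+q)}$ as $na^{2k}\to\infty$, if and only if the frontier meets an explicit smoothness condition. When the scale family is known, the frontier and mean inefficiency are $s$-smooth, and $q\le 2ks/(k-1)$, we also find the minimax rate for the frontier. At zero inefficiency it is $n^{-s/(2ks+q)}$.

**Key Words:** Stochastic Frontier Analysis, Determinants of Inefficiency, Phase Function, Heavy Tails, Minimax Rates.

**JEL Classification:** C13, C14, D24

## 1 The Background and The Model

An efficiency study usually asks where the production frontier lies and which variables move firms towards it. In the stochastic frontier model of Aigner, Lovell and Schmidt (1977) and Meeusen and van den Broeck (1977), both questions require separating a one-sided shortfall from two-sided noise. Kumbhakar et al. (2007) do this by local likelihood. Simar, Van Keilegom and Zelenyuk (2014, 2017), henceforth SVZ, showed that the second question can be answered without specifying either distribution. We work in their model.

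We observe $n$ i.i.d. copies of $(W,Y)$. Here $W=(X,Z)\in\mathbb R^q$ collects inputs and environmental variables, and

$$Y=m(W)-\mu(W)U_0+V. \tag{1.1}$$

The variable $U_0\ge0$ has law $G$ with mean one and is independent of $(W,V)$. Given $W$, the noise $V$ is symmetric about zero. Thus $m$ is the frontier and $\mu\ge0$ is mean inefficiency, and both may depend on all the covariates. The elasticity of $\mu$ in coordinate $\ell$ at a point $w_0$ is $w_{0\ell}\,b$, where

$$b=\partial_\ell\log\mu(w_0).$$

Since $w_{0\ell}$ is known, we state our results for $b$.

SVZ use the fact that the third central moment $r_3(w)$ of $Y$ given $W=w$ is proportional to $\mu^3(w)$. Their main result, equation (4.9) of the 2014 paper, says that a kernel estimator of the elasticity is asymptotically normal at rate $(nh^{q+2})^{1/2}$. It requires seven conditional moments, smooth moment functions and design density, and a fixed $r_3(w_0)\neq0$. It therefore excludes heavy-tailed noise, asymmetric laws with zero skewness, and inefficiency close to zero.

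Later work extends this moment approach to multiple outputs (Simar and Wilson, 2023) and to hypothesis testing (Parmeter et al., 2024). Florens, Simar and Van Keilegom (2020) estimate a boundary under unknown symmetric noise, using a Laguerre model for inefficiency. Cai, Horrace and Lee (2024) and Ben-Moshe and Genesove (2026) weaken assumptions on the noise with the help of panel data. The singularity at zero inefficiency has been studied in parametric models; see Lee (1993) and, for short panels, Zhang (2026). We know of no result that removes the above restrictions on the elasticity in (1.1), or that gives its optimal rate as inefficiency vanishes.

We obtain the following results, under conditions listed in Section 2.1.

1. Asymmetry of $G$ is necessary and sufficient for the elasticities to be identified under every symmetric noise (Theorem 2).
2. Our main limit theorem needs no moment of the noise, no continuity of its law in $w$, no smoothness of the design density and no nonzero skewness. If $G$ has a nonzero odd cumulant of order at least three, it also covers inefficiency tending to zero (Theorem 3).
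3. We find the minimax rate for $b$ jointly in $n$ and the level of inefficiency, above a smoothness threshold for the frontier, and we prove that the threshold is sharp (Theorem 4). The estimator uses neither $G$ nor the level of inefficiency.
4. For known $G$, we find the local minimax rate for the frontier, including at zero inefficiency, up to a sharp bound on the dimension (Theorem 1).

Several ideas come from earlier work. Delaigle and Hall (2016) exploit the fact that symmetric noise leaves the phase of a characteristic function unchanged, and Nghiem and Potgieter (2017) extend this to heteroskedastic errors. The contrast of phases that removes location is the classical bispectrum. Removing a rough mean with neighbouring observations is familiar from variance estimation (Wang et al., 2008; Shen et al., 2020). Our mixture lower bound follows the strategy of Robins et al. (2009) and Shen et al. (2020). Rates that depend on the local size of a function seen through a nonlinear link appear in Ray and Schmidt-Hieber (2016).

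Section 2 introduces the conditional phase and its estimation. Section 3 treats the frontier and Section 4 the elasticities. Section 5 gives examples and Section 6 concludes. The proofs are in Appendix A.

## 2 The Conditional Phase

### 2.1 Assumptions

Let $\mathcal C=w_0+[-1,1]^q$; any fixed neighbourhood reduces to this one by rescaling. Write $\|g\|_{(s)}$ for the Hölder norm on $\mathcal C$. It bounds the derivatives of order less than $s$ and the Hölder constants, with exponent $s-\lceil s\rceil+1$, of the highest of them. Fix $0<\alpha\le s$, $L\ge 2^q+3$ and $T>0$.

* **(A1)** On $\mathcal C$, $W$ has a density between $1/L$ and $L$.
* **(A2)** $E(\cos tY\mid W=w)\ge0.9$ for $w\in\mathcal C$ and $0\le t\le2T$.
* **(A3)** $\|m\|_{(\alpha)}\le L$.

Condition (A2) fixes the range of frequencies used by the estimators. When $m$ and $\mu$ are bounded, it holds for small $T$ as soon as the conditional laws of the noise form a tight family.

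For a given $G$, we consider two classes of structures satisfying (1.1) and (A1)–(A3):

* $\mathcal E(a)$, for $0<a\le1$, where $s>1$, $\mu(w_0)=a$ and $\|\log(\mu/a)\|_{(s)}\le L$;
* $\mathcal F$, where $\alpha=s$ and $\|\mu\|_{(s)}\le L$, so that $\mu$ may vanish.

The level $a=a_n$ may depend on $n$. We say that $G$ has *order* $k$ if its $k$th moment is finite and $k$ is the first odd integer, at least 3, at which its cumulant is nonzero. The half-normal and exponential laws have order 3. We call $G$ *asymmetric* if it is not symmetric about its mean. One of the following will be assumed.

* **(G1)** $G$ has order $k$ and $EU_0^{\max(k,\lceil s\rceil)}<\infty$.
* **(G2)** $G$ is asymmetric, $EU_0^{\max(3,\lceil s\rceil)}<\infty$ and $\inf_n a_n>0$. In this case we put $k=3$, since powers of $a$ do not affect rates.

Constants $c,C>0$ depend only on the fixed quantities in the assumptions. The symbols $O_p$ and $o_p$ are uniform over the class under discussion.

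### 2.2 A contrast free of the frontier and the noise

Let $\varphi$ be the characteristic function of $1-U_0$. Let $\theta$ be its continuous argument on the largest interval around zero where $\varphi\ne0$, with $\theta(0)=0$. Then $\theta$ is odd and $\theta'(0)=0$. The characteristic function of the noise is real. Hence, near $t=0$, that of $Y$ given $W=w$ has argument

$$\Theta(t,w)=t\{m(w)-\mu(w)\}+\theta(t\mu(w)). \tag{2.1}$$

Under (A2) this holds on all of $[0,2T]$ (Lemma A.2). For $0\le t\le T$ define

$$F(t,w)=\tan\{2\Theta(t,w)-\Theta(2t,w)\}=\Phi(t\mu(w)),\qquad \Phi(u)=\tan\{2\theta(u)-\theta(2u)\}. \tag{2.2}$$

Neither the frontier nor the noise appears in $F$.

### 2.3 Nonparametric estimation of $F$

The modulus of the conditional characteristic function may be discontinuous in $w$, so ordinary interpolation of $e^{\mathrm itY}$ would not be accurate enough. We interpolate in a way that turns the unknown moduli into a common factor.

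Let $p(u)$ be the vector of the $\nu$ monomials of degree less than $s$. Fix $\nu$ points in $(-1/2,1/2)^q$ at which interpolation by these monomials is unique. Around them take disjoint balls inside the cube. Make the balls so small that any choice of one point per ball gives unique interpolation, with uniformly bounded Lagrange weights at the origin.

For a bandwidth $h\le1$ put $N=nh^q\ge1$. Divide the window $w_0+[-h,h]^q$ into $\lceil N^{1/q}\rceil^q$ equal cells, whose side lies between $n^{-1/q}$ and $2n^{-1/q}$. Place a rescaled copy of the balls in each cell. A cell is *usable* if each of its balls contains at least three of the $W_i$. In a usable cell $j$, the three observations with smallest index in each ball form three disjoint groups $I_{j1},I_{j2},I_{j3}$, each with one point per ball. Let $w_j$ be the centre of the cell, $u_j=(w_j-w_0)/h$ and $p_j=p(u_j)$. Sums over $j$ run over usable cells.

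For a group $I$, let $\gamma_i$, $i\in I$, be the Lagrange weights at the cell centre, and define

$$Q_I(t)=\prod_{i\in I}\cos tY_i+\mathrm i\sum_{i\in I}\gamma_i\sin tY_i\prod_{l\in I\setminus\{i\}}\cos tY_l .$$

Writing $E_W$ for expectation given $W_1,\dots,W_n$, we have exactly

$$E_WQ_I(t)=\Big\{\prod_{i\in I}E_W\cos tY_i\Big\}\Big\{1+\mathrm i\sum_{i\in I}\gamma_i\tan\Theta(t,W_i)\Big\}. \tag{2.3}$$

The noise enters only through the positive first factor. Define real, bounded pseudo-observations $R_j(t)$ and $S_j(t)$ by

$$R_j(t)+\mathrm iS_j(t)=Q_{I_{j1}}(t)\,Q_{I_{j2}}(t)\,\overline{Q_{I_{j3}}(2t)} . \tag{2.4}$$

They satisfy $E_WS_j(t)\approx F(t,w_j)E_WR_j(t)$. This leads to the local polynomial fit

$$\widehat A(t)=\frac1N\sum_jp_jp_j'R_j(t),\qquad \widehat\beta(t)=\widehat A^-(t)\,\frac1N\sum_jp_jS_j(t). \tag{2.5}$$

Here $\widehat A^-$ is the inverse of $\widehat A$ if its smallest eigenvalue exceeds $1/N$, and zero otherwise. Let $\iota_0$ and $\iota_\ell$ select the constant term and the linear term in coordinate $\ell$. We estimate $F(t,w_0)$ by $\widehat F(t)=\iota_0'\widehat\beta(t)$. When $s>1$, we estimate $F_\ell(t)=\partial_\ell F(t,w_0)$ by $\widehat F_\ell(t)=\iota_\ell'\widehat\beta(t)/h$.

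## 3 Estimation of the Frontier and of Mean Inefficiency

In this section $G$ is known, as it is in the frontier estimator of SVZ. Let $\|P\|_\infty$ be the supremum norm on $[-1,1]^q$. Among polynomials of degree less than $s$ with $\|P\|_\infty\le2L$, let $\widehat P_h$ minimize the Euclidean norm of

$$\Psi_h(P)=\frac1N\sum_jp_j\{S_j(T)-R_j(T)\Phi(TP(u_j))\}.$$

Put $h_0=n^{-1/(2s+q)}$ and $h_1=n^{-1/(2ks+q)}$. Let $\tilde h$ be the smallest $h$ in the grid $\{2^{-i}h_1:i\ge0\}\cap[h_0,h_1]$ such that

$$h^s\sqrt{nh^q}\,\big(h^s+\|\widehat P_h\|_\infty\big)^{k-1}\ge1. \tag{3.1}$$

The inequality always holds at $h_1$. Next, let $\widehat\tau$ be the constant term of (2.5) at $t=T$ and $h=h_0$, computed with $Q_{I_{j1}}$ in place of $R_j+\mathrm iS_j$. It estimates $\tan\Theta(T,w_0)$. Our estimators are

$$\widehat\mu=\max\{0,\widehat P_{\tilde h}(0)\},\qquad \widehat m=\widehat\mu+\{\arctan\widehat\tau-\theta(T\widehat\mu)\}/T.$$

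Their accuracy is described by

$$\varepsilon_n(x)=\min\Big\{n^{-s/(2ks+q)},\ (nx^{2k-2})^{-s/(2s+q)}\Big\},\qquad x\ge0.$$

**Theorem 1.** *Assume (G1) with $G$ known, and let $T$ be a sufficiently small constant.*

*(i) If $q\le2ks/(k-1)$, then uniformly over $\mathcal F$,*
$$|\widehat m-m(w_0)|+|\widehat\mu-\mu(w_0)|=O_p\big(\varepsilon_n(\mu(w_0))\big).$$

*(ii) For every $q$, every $x\in[0,1]$ and every estimator $\tilde m$, some structure in $\mathcal F$ with $|\mu(w_0)-x|\le\varepsilon_n(x)$ satisfies*
$$P\{|\tilde m-m(w_0)|\ge c\,\varepsilon_n(x)\}\ge1/4.$$
*The same holds for $\mu(w_0)$. If $G$ is half-normal, the noise can be taken normal.*

*(iii) If $q>2ks/(k-1)$, no estimator of $m(w_0)$ or $\mu(w_0)$ attains the rate $\varepsilon_n(0)$ uniformly over $\mathcal F$.*

Thus, in the range of dimensions in (i), one estimator is optimal at every level of inefficiency, with no logarithmic loss.

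## 4 Analysis of the Determinants of Inefficiency

From now on $G$ is unknown.

### 4.1 Identification

**Theorem 2.** *Consider model (1.1) with $\mu>0$ on $\mathcal C$, without the assumptions of Section 2.1.*

*(i) If $G$ is asymmetric, any other structure giving the same conditional laws of $Y$ on $\mathcal C$ has mean inefficiency equal to a positive constant times $\mu$. In particular, it has the same elasticities.*

*(ii) If $G$ is symmetric, any two positive mean inefficiency functions give the same conditional laws for suitable frontiers and symmetric noises, even if $G$ is known.*

Part (i) allows the characteristic function of the noise to vanish outside an arbitrarily small interval. This is possible because inefficiency is one-sided.

### 4.2 Estimation of the elasticity and asymptotic normality

By (2.2), $F_\ell(t)=b\,t\,\partial_tF(t,w_0)$. The $t$-derivatives of the pseudo-observations are unbounded in the $Y_i$, so we integrate this identity. With $(\mathcal Ig)(t)=\int_0^tg(u)\,du$, we obtain

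$$\mathcal IF_\ell=b\,D,\qquad D(t)=tF(t,w_0)-\int_0^tF(u,w_0)\,du. \tag{4.1}$$

Define $\widehat D$ from $\widehat F$ in the same way. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2[0,T]$. Least squares over frequencies gives

$$\widehat b_h=\langle\mathcal I\widehat F_\ell,\widehat D\rangle/\|\widehat D\|^2 . \tag{4.2}$$

Ratios with zero denominator are set to zero. For the standard error, put $\widehat\chi(t)=\int_t^T\widehat D(u)\,du/\|\widehat D\|$ and

$$\widehat g_j=\int_0^T\widehat\chi\;\iota_\ell'\widehat A^-p_j\,\{S_j-R_jp_j'\widehat\beta\}\,dt,\qquad \widehat{\mathrm{se}}=\frac{(\sum_j\widehat g_j^2)^{1/2}}{Nh\|\widehat D\|}.$$

One more condition keeps the variance away from zero.

* **(A4)** The laws of $Y$ given $W=w$, $w\in\mathcal C$, belong to a fixed weakly compact set of atomless distributions.

This holds if $G$ is atomless, $\inf_n a_n>0$ and the noise laws belong to a fixed tight family. It also holds for any $a_n$ if $V=\varsigma(W)V_0$, with $V_0$ atomless and independent of $W$, and $\varsigma$ bounded above and away from zero.

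**Theorem 3.** *Assume (G1) or (G2), and let the bandwidth $h\le1$ satisfy*

$$nh^qa^{2k}\to\infty,\qquad nh^{q+2s}a^{2k}\to0,\qquad nh^q=o(n^{2\alpha/q}). \tag{4.3}$$

*Then, uniformly over the structures in $\mathcal E(a)$ that satisfy (A4),*

$$\frac{\widehat b_h-b}{\widehat{\mathrm{se}}}\xrightarrow{\mathcal L}N(0,1).$$

*With probability tending to one, $(nh^{q+2})^{1/2}a^k\,\widehat{\mathrm{se}}$ lies between two positive constants.*

This gives confidence intervals for the elasticity, and a test of $b=0$, without resampling.

### 4.3 Optimality

Put $h_*=(na^{2k})^{-1/(2s+q)}$. Since $a$ and $k$ are unknown, we let $\widehat h$ be the smallest $h\in\{2^ih_0:i\ge0\}\cap(0,1]$ such that

$$h^s\sqrt{nh^q}\,\|\widehat D_h\|\ge1,$$

where $\widehat D_h$ is computed with bandwidth $h$. If there is no such $h$, we take $\widehat h=1$.

**Theorem 4.** *Assume (G1) or (G2). In (ii) and (iii), let $T$ be a sufficiently small constant.*

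*(i) Suppose that $na^{2k}\to\infty$ and*
$$nh_*^q=O(n^{2\alpha/q}). \tag{4.4}$$
*Then, uniformly over $\mathcal E(a)$,*
$$\widehat b_{\widehat h}-b=O_p\big((na^{2k})^{-(s-1)/(2s+q)}\big).$$

*(ii) For every estimator $\tilde b$, even one using $G$ and $a$,*
$$\sup_{\mathcal E(a)}P\Big\{|\tilde b-b|\ge c\min\big(1,(na^{2k})^{-(s-1)/(2s+q)}\big)\Big\}\ge1/4 .$$
*If $G$ is half-normal, this remains true with normal noise.*

*(iii) If $na^{2k}\to\infty$ and (4.4) fails, no estimator attains the rate in (i) uniformly over $\mathcal E(a)$.*

For fixed $a$, condition (4.4) reads $\alpha\ge sq/(2s+q)$. If $\alpha\ge q/2$, it holds whenever $na^{2k}\to\infty$. In that case uniformly consistent estimation is possible if and only if $n^{1/(2k)}a\to\infty$.

## 5 Examples

**The setting of SVZ.** Suppose that their conditions hold, with locally bounded variance and with three bounded derivatives for the conditional mean and for $r_3$. After rescaling, the structure belongs to $\mathcal E(a)$ for suitable $L$ and $T$, with $a$ fixed and $s=\alpha=k=3$. It satisfies (A4), because their $G$ has a density. Their bandwidth conditions $nh^{q+2}\to\infty$ and $nh^{q+6}\to0$ imply (4.3). Theorem 3 therefore gives their rate while using three moments of inefficiency and none of the noise.

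**No skewness and no mean.** Let $G$ be the Weibull law with zero skewness, whose shape is about 3.602. Let the noise be Cauchy, with a measurable scale function bounded above and away from zero. Either feature rules out the third-moment method. The law $G$ has unbounded support on $[0,\infty)$, so it is asymmetric. Theorems 3 and 4 apply under (G2).

**Frontiers with kinks.** Take $a$ fixed, $s=3$ and $q\le3$. Then (4.4) holds with $\alpha=1$. A Lipschitz frontier, such as a piecewise linear one, costs nothing in the rate for the elasticity.

**Zero inefficiency.** Take $G$ half-normal, $s=2$ and $q\le6$. SVZ estimate $\mu$ from the cube root of an estimate of $r_3$. At $\mu(w_0)=0$, their limit theorem gives the rate $(nh^q)^{-1/6}$. Under their condition $nh^{q+4}\to0$, this is slower than $n^{-2/(12+3q)}$. Theorem 1 gives $n^{-2/(12+q)}$, and shows that this is optimal even in the normal–half-normal model.

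## 6 Conclusions

In model (1.1), asymmetry of inefficiency is enough to identify its elasticities. Under the conditions above, they can be estimated at the optimal rate, with normal inference after undersmoothing, when the noise has no moments and varies irregularly with the covariates. Small inefficiency reduces the effective sample size from $n$ to $na^{2k}$.

Our optimality results concern rates. The cell construction discards a constant fraction of the data, and we claim neither a smallest asymptotic variance nor good small-sample performance. The procedures take $s$ and a valid $T$ as given, and the frontier estimator also uses $L$. Beyond the thresholds in Theorems 1 and 4, we prove that the stated rates cannot be attained but do not determine the exact rates. Aronow and Lopatto (2026) study the corresponding regime for variance estimation.

## A Appendix: Technical Details

### A.1 Properties of the phase and proof of Theorem 2

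**Lemma A.1.** *If $\theta$ vanishes on a neighbourhood of zero, then $G$ is symmetric.*

*Proof.* Because $U_0\ge0$, the function $f(z)=Ee^{\mathrm iz(U_0-1)}$ is holomorphic in the upper half-plane and continuous up to the real axis. By assumption it is real on an interval around zero. Schwarz reflection extends it holomorphically to a disc around zero. A characteristic function that agrees near zero with a holomorphic function is holomorphic in a horizontal strip containing the real axis (Lukacs, 1970, Theorem 7.1.1). Hence $\operatorname{Im}f$ is real analytic on $\mathbb R$, and so vanishes identically. ∎

*Proof of Theorem 2.* (i) Mark the second structure by tildes. For each $w$, the two versions of (2.1) agree near $t=0$. Their derivatives at zero give $m-\mu=\tilde m-\tilde\mu$. Therefore $\theta(t\mu(w))=\tilde\theta(t\tilde\mu(w))$ near zero. By Lemma A.1, $\tilde\mu(w)>0$, so $\tilde\theta(u)=\theta(u\mu(w)/\tilde\mu(w))$ near zero.

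If $\mu/\tilde\mu$ took two values, we would have $\theta(u)=\theta(\lambda u)$ near zero for some $\lambda\in(0,1)$. Iteration would give $\theta=0$ near zero, contradicting Lemma A.1.

(ii) Let $U_0'$ be an independent copy of $U_0$. Take $m=\mu$ and $V=\tilde\mu(W)(1-U_0')$ in one structure. Take $\tilde m=\tilde\mu$ and $\tilde V=\mu(W)(1-U_0')$ in the other. ∎

In the rest of the appendix we assume (G1) for $\mathcal F$, and (G1) or (G2) for $\mathcal E(a)$. In either case $\theta^{(i)}(0)=0$ for $i<k$.

**Lemma A.2.** *(i) In both classes, for $0\le t\le2T$ and $w\in\mathcal C$, the conditional characteristic function of $Y$ is a positive multiple of $e^{\mathrm i\Theta(t,w)}$. Moreover $|\Theta|\le0.46$ and $\|\tan\Theta(t,\cdot)\|_{(\alpha)}\le C$.*

*(ii) In $\mathcal E(a)$, $\|F(t,\cdot)\|_{(s)}\le Ca^k$ for $0\le t\le T$. The functions $a^{-k}D$ lie in a fixed compact subset of $C[0,T]$ that does not contain zero.*

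*Proof.* (i) By (A2), the characteristic function of the noise does not vanish on $[0,2T]$, so it is positive there. Also $|\varphi(t\mu(w))|\ge0.9$ and $\cos\Theta\ge0.9$. Continuity in $t$ gives $|\Theta|\le\arccos0.9<0.46$.

Let $J$ be the compact interval of those $u\in[0,e^LT]$ for which $|\varphi|\ge0.9$ on $[0,2u]$ and $|2\theta(x)-\theta(2x)|\le1.38$ on $[0,u]$. It contains $t\mu(w)$ for all $t\le T$. The functions $\theta$ on $2J$ and $\Phi$ on $J$ have bounded derivatives up to order $\max(k,\lceil s\rceil)$. Part (i) follows by composition.

(ii) Since $\Phi^{(i)}(0)=0$ for $i<k$, we have $|u^i\Phi^{(i)}(u)|\le Cu^k$ on $J$ for $0\le i\le\lceil s\rceil$. Hence $x\mapsto\Phi(tae^x)$ and its first $\lceil s\rceil$ derivatives are bounded by $Ca^k$ on the range of $\log(\mu/a)$. This gives the bound on $F$.

The function $D(t)=t\Phi(at)-\int_0^t\Phi(au)\,du$ depends continuously on $a$, and $D'(t)=at\Phi'(at)$. If $D=0$ for some $a>0$, then $\Phi=0$ near zero, so $\theta(2u)=2\theta(u)$ near zero. It follows that $\theta(u)=2^i\theta(2^{-i}u)\to u\theta'(0)=0$, contradicting Lemma A.1. This proves the compactness claim for $a$ bounded away from zero.

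Under (G1), $\Phi(u)\sim c_Gu^k$ at zero, with $c_G\neq0$. As $a\to0$, the function $a^{-k}D(t)$ therefore converges uniformly to the nonzero function $c_Gk\,t^{k+1}/(k+1)$. This completes the proof. ∎

### A.2 The local polynomial fit

**Lemma A.3.** *For $N$ above a constant, there is an event $\Omega_h$ depending only on the design, with $P(\Omega_h^c)\le C/N$, on which*
$$\frac1N\sum_jP(u_j)^2\ge c\|P\|_\infty^2$$
*for all polynomials $P$ of degree at most $k\lceil s\rceil$.*

*Proof.* The $\nu$ balls of a cell have probabilities $\pi_i\in[c/n,C/n]$. The probability that each contains exactly three observations is
$$\frac{n!}{(n-3\nu)!\,6^\nu}\Big(\prod_i\pi_i^3\Big)\Big(1-\sum_i\pi_i\Big)^{n-3\nu}\ge c .$$
By Riemann sums, the expected Gram matrix of the monomials of degree at most $k\lceil s\rceil$, taken over usable cells and divided by $N$, is at least $cI$.

Resampling one $W_i$ changes each entry of that matrix by at most $C/N$. It does so only if the old or the new value lies in the window, which has probability at most $Ch^q$. By the Efron–Stein inequality, each entry has variance at most $Cnh^q/N^2=C/N$. Chebyshev's inequality finishes the proof. ∎

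Given the design, different groups are independent. By Taylor's formula, Lemma A.2(i) and the boundedness of the weights, the sum in (2.3) equals $\tan\Theta(t,w_j)+O(n^{-\alpha/q})$. Since $1+\mathrm i\tan\Theta=e^{\mathrm i\Theta}/\cos\Theta$, we obtain

$$E_W(R_j+\mathrm iS_j)(t)=\Gamma_j(t)\,e^{\mathrm i\{2\Theta(t,w_j)-\Theta(2t,w_j)\}}+O(n^{-\alpha/q}),\qquad 0.9^{3\nu}\le\Gamma_j\le C.$$

The angle has absolute value at most $1.38<\pi/2$. Put $e_j(t)=S_j(t)-F(t,w_j)R_j(t)$. For large $n$, uniformly in $j$ and $t\le T$,

$$E_WR_j(t)\ge c,\qquad |E_We_j(t)|\le Cn^{-\alpha/q}. \tag{A.1}$$

Let $A(t)=E_W\widehat A(t)$. Let $p(u)'\beta(t)$ be the Taylor polynomial of $u\mapsto F(t,w_0+hu)$ at zero, and let $\kappa$ bound its error on $[-1,1]^q$, uniformly in $t$.

**Lemma A.4.** *On $\Omega_h$, for $N$ above a constant and uniformly in $t\le T$, we have $cI\le A\le CI$ and $E_W|\widehat A^--A^{-1}|^4\le CN^{-2}$. Moreover,*

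$$\widehat\beta-\beta=A^{-1}\frac1N\sum_jp_j(e_j-E_We_j)+\mathrm{rem},\qquad (E_W|\mathrm{rem}|^2)^{1/2}\le C(N^{-1}+\kappa+n^{-\alpha/q}). \tag{A.2}$$

*Proof.* The bounds on $A$ follow from (A.1) and Lemma A.3. There are at most $2^qN$ summands, and they are bounded and conditionally independent. Hence $E_W|\widehat A-A|^4\le CN^{-2}$. By Hoeffding's inequality, $\widehat A\ge cI/2$ outside an event of conditional probability at most $Ce^{-cN}$. Since $|\widehat A^-|\le CN$ always, the bound on $\widehat A^--A^{-1}$ follows.

Outside the exceptional event,
$$\widehat\beta-\beta=\widehat A^{-1}\frac1N\sum_jp_j\big[(e_j-E_We_j)+E_We_j+R_j\{F(t,w_j)-p_j'\beta\}\big].$$
The last two terms contribute $O(n^{-\alpha/q}+\kappa)$. In the first term, replacing $\widehat A^{-1}$ by $A^{-1}$ costs $O(N^{-1})$ in conditional $L^2$, by Cauchy–Schwarz and fourth moments. The exceptional event contributes $O(Ne^{-cN})$. ∎

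### A.3 Proofs of Theorem 3 and Theorem 4(i)

In $\mathcal E(a)$, Lemma A.2 gives $\kappa=Ca^kh^s$ and $\|D\|\asymp a^k$. Put $\eta_h=N^{-1/2}+a^kh^s+n^{-\alpha/q}$. Integrating the bounds of Lemma A.4 over $t$ gives, on $\Omega_h$,

$$E_W\|\widehat D-D\|^2+h^2E_W\|\widehat F_\ell-F_\ell\|^2\le C\eta_h^2. \tag{A.3}$$

By (4.1) and (4.2), when $\widehat D\ne0$,

$$\|\widehat D\|(\widehat b_h-b)=\big\langle\mathcal I(\widehat F_\ell-F_\ell)-b(\widehat D-D),\ \widehat D/\|\widehat D\|\big\rangle . \tag{A.4}$$

Since $|b|\le L$, it follows that

$$\widehat b_h-b=O_p\big(\eta_h/(ha^k)\big)\quad\text{whenever }\eta_h=o(a^k). \tag{A.5}$$

*Proof of Theorem 3.*

**Step 1: linearization.** By (4.3), $h\to0$, $\eta_h\sim N^{-1/2}=o(a^k)$, and the remainder in (A.2) is $o_p(N^{-1/2})$ in $L^2[0,T]$. In particular $\|\widehat D-D\|=o_p(\|D\|)$. Define
$$\chi(t)=\int_t^T\frac{D(u)}{\|D\|}\,du,\qquad \omega_j(t)=\chi(t)\,\iota_\ell'A^{-1}(t)p_j,\qquad g_j=\langle\omega_j,e_j\rangle .$$
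We have $\langle\mathcal Ig,D/\|D\|\rangle=\langle g,\chi\rangle$ for every $g$. After multiplying (A.4) by $\sqrt Nh$, the term containing $b(\widehat D-D)$ is $O_p(h)$. Therefore

$$\sqrt N\,h\|\widehat D\|(\widehat b_h-b)=N^{-1/2}\sum_j(g_j-E_Wg_j)+o_p(1). \tag{A.6}$$

On $\Omega_h$ the $g_j$ are uniformly bounded and conditionally independent. Put $v_n^2=N^{-1}\sum_j\operatorname{Var}_W(g_j)$, so that $v_n^2\le C$.

**Step 2: $v_n^2\ge c$ on $\Omega_h$.** Lemma A.2(ii) implies $\|\chi\|\ge c$. Also $|A^{-1}\iota_\ell|\ge c$. Lemma A.3 then gives $N^{-1}\sum_j\|\omega_j\|^2\ge c$. The $\omega_j$ are bounded, so $\|\omega_j\|\ge c$ for at least $cN$ cells.

By (A4), the conditional characteristic functions of $Y$ are equicontinuous. The same then holds for $A$ and the $\omega_j$. The functions $F(\cdot,w_j)$ are bounded and uniformly Lipschitz. The variance of $g_j$ is a continuous function of $\omega_j$ and $F(\cdot,w_j)$ in the uniform norm, of the Lagrange weights, and of the laws of the $3\nu$ responses in the weak topology. For the cells just selected, these arguments lie in a fixed compact set. On this set $\omega\neq0$, the weights of each group sum to one, and the laws are atomless. It suffices to show that the variance is positive at every point of the set.

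Suppose that it is zero at some point. Then $g=\langle\omega,S-FR\rangle$, viewed as a function of the $3\nu$ responses, is constant on the product of their supports. It is an entire function, and each support has an accumulation point. Applying the identity theorem one variable at a time shows that $g$ is constant on $\mathbb R^{3\nu}$.

Choose a response $y$ in the first group with weight $\gamma\neq0$, and set all other responses to zero. Then $R=\cos ty$ and $S=\gamma\sin ty$. The odd part of $g$ in $y$ is $\gamma\int_0^T\omega(t)\sin(ty)\,dt$, and it vanishes for every $y$. Uniqueness of the sine transform gives $\omega=0$, a contradiction.

The Berry–Esseen theorem, applied given the design, now shows that the right side of (A.6), divided by $v_n$, tends to $N(0,1)$ uniformly.

**Step 3: the standard error.** We have $\sup_t|\widehat\chi-\chi|=o_p(1)$. By Lemma A.4, $\widehat A^--A^{-1}$ and $\widehat\beta-\beta$ are $o_p(1)$ in $L^2[0,T]$. Since $\kappa\to0$, Cauchy–Schwarz gives $\max_j|\widehat g_j-g_j|=o_p(1)$. By (A.1), $\max_j|E_Wg_j|\to0$ on $\Omega_h$. Chebyshev's inequality then gives $N^{-1}\sum_j\widehat g_j^2=v_n^2+o_p(1)$. Together with $\|\widehat D\|/\|D\|=1+o_p(1)$, this proves both assertions. ∎

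*Proof of Theorem 4(i).* We have $h_0\le h_*\to0$. The events $\Omega_h$ hold simultaneously on the dyadic grid with probability at least $1-C/(nh_0^q)$.

Fix $K>1$. For $h\le Kh_*$, condition (4.4) gives $\eta_h\le C_KN^{-1/2}$. Summing (A.3) over these grid points yields
$$E\sum_{h\le Kh_*}1_{\Omega_h}\,nh^{q+2s}\|\widehat D_h-D\|^2\le C_Kh_*^{2s}\to0 .$$
Hence $h^s\sqrt{nh^q}\|\widehat D_h\|=h^s\sqrt{nh^q}\|D\|+o_p(1)$, simultaneously for $h\le Kh_*$. The first term on the right is of exact order $(h/h_*)^{s+q/2}$, with constants free of $K$.

For a large fixed $K$, it follows that $\widehat h\in[h_*/K,Kh_*]$ with probability tending to one. This interval contains a bounded number of grid points. At each of them $\eta_h\asymp a^kh_*^s$, so (A.5) gives an error $O_p(h_*^{s-1})$. ∎

### A.4 Proof of Theorem 1(i)

Under (G1), $\Phi'(u)\sim kc_Gu^{k-1}$ at zero. For small $T$, the map $x\mapsto\Phi(Tx)$ is therefore monotone on $[-2L,2L]$, and there

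$$|\Phi(Tx)-\Phi(Ty)|\asymp|x^k-y^k|. \tag{A.7}$$

We work on the intersection of the $\Omega_h$ over the grid, whose probability tends to one. The condition $q\le2ks/(k-1)$ gives $n^{-s/q}\le N^{-1/2}$ for all $h\le h_1$.

**Step 1: a fixed bandwidth.** Let $P_h$ be the Taylor polynomial of $u\mapsto\mu(w_0+hu)$. For large $n$, $\|P_h\|_\infty\le2L$. Put $\lambda_h=h^s+\|P_h\|_\infty$. Then $\lambda_h$ increases with $h$, $\lambda_h\ge\mu(w_0)$, and $\mu\le C\lambda_h$ on the window. Equivalence of norms on polynomials also gives $\lambda_{2h}\le C\lambda_h$.

Let $\bar\Psi_h=E_W\Psi_h$ and $\xi_h=N^{-1/2}+\sup_P|\Psi_h(P)-\bar\Psi_h(P)|$. The term $R_j\Phi(TP(u_j))$ is a Lipschitz function of $P(u_j)$ that vanishes at zero. Symmetrization and the contraction inequality, with independent signs $\epsilon_j$, give
$$E_W\xi_h\le CN^{-1/2}+CN^{-1}E_W\sup_P\Big|\sum_j\epsilon_jP(u_j)\Big|\le CN^{-1/2}.$$
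By (A.1) and (A.7), $|\bar\Psi_h(P_h)|\le C(h^s\lambda_h^{k-1}+N^{-1/2})$. Since $\widehat P_h$ minimizes $|\Psi_h|$,

$$|\bar\Psi_h(\widehat P_h)-\bar\Psi_h(P_h)|\le C(h^s\lambda_h^{k-1}+\xi_h). \tag{A.8}$$

Put $d_h=\|\widehat P_h-P_h\|_\infty$. For odd $k$,
$$(x-y)(x^k-y^k)\ge\tfrac12(x-y)^2(x^{k-1}+y^{k-1}).$$
Take the inner product of the vector in (A.8) with the coefficient vector of $\widehat P_h-P_h$. By (A.1), (A.7) and monotonicity, its absolute value is at least
$$\frac cN\sum_j\big[(\widehat P_h-P_h)^2(\widehat P_h^{k-1}+P_h^{k-1})\big](u_j)\ge c\,d_h^2\big(\|\widehat P_h\|_\infty+\|P_h\|_\infty\big)^{k-1}.$$
The last step uses Lemma A.3, because $k-1$ is even, and the inequality $\|P\tilde P\|_\infty\ge c\|P\|_\infty\|\tilde P\|_\infty$ for polynomials of bounded degree.

If $d_h\ge h^s$, then $\|\widehat P_h\|_\infty+\|P_h\|_\infty\ge(d_h+\lambda_h)/3$. In that case (A.8) gives $d_h(d_h+\lambda_h)^{k-1}\le C(h^s\lambda_h^{k-1}+\xi_h)$. In all cases, therefore,

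$$d_h\le Ch^s+C\min\{\xi_h^{1/k},\ \xi_h/\lambda_h^{k-1}\}. \tag{A.9}$$

**Step 2: the selected bandwidth.** Put $\widehat\lambda_h=h^s+\|\widehat P_h\|_\infty$ and $z_h=(h^s\sqrt{nh^q})^{1/(k-1)}$. Rule (3.1) reads $z_h\widehat\lambda_h\ge1$. Let $h^\circ$ be the smallest grid point with $z_h\lambda_h\ge1$. By (A.9),
$$\widehat\lambda_h\le C(\lambda_h+\xi_h^{1/k}),\qquad \lambda_h\le C(\widehat\lambda_h+\xi_h^{1/k}).$$
Set $\varrho=(s+q/(2k))/(k-1)$. Then $E(z_h\xi_h^{1/k})\le C(h/h_1)^{\varrho}$, and doubling $h$ multiplies $z_h\lambda_h$ by at least $2^\varrho$.

Let $i$ be a large integer. For grid points $h\le2^{-i}h^\circ$ we have $z_h\lambda_h\le2^{-(i-1)\varrho}$. Stopping at one of them forces $z_h\xi_h^{1/k}\ge c$. By Markov's inequality and a geometric sum, this has probability at most $C2^{-i\varrho}$. If instead $\tilde h>2^ih^\circ$, then at $h=2^ih^\circ$ we have $z_h\widehat\lambda_h<1$ and $z_h\lambda_h\ge2^{i\varrho}$. This forces $z_h\xi_h^{1/k}\ge c2^{i\varrho}$, which also has probability at most $C2^{-i\varrho}$. Thus $\log(\tilde h/h^\circ)=O_p(1)$.

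At grid points within a fixed factor of $h^\circ$, the doubling bound on $\lambda_h$ keeps $z_h\lambda_h$ away from zero. There $\xi_h/\lambda_h^{k-1}=O_p(h^s)$. By (A.9), $\widehat\mu-\mu(w_0)=O_p((h^\circ)^s)$.

Finally, $h^\circ\le h_1$. Also, either $h^\circ<2h_0$ or $z_{h^\circ/2}\,\mu(w_0)<1$. Since $\mu(w_0)\le L$, both cases give $(h^\circ)^s\le C\varepsilon_n(\mu(w_0))$.

**Step 3: the frontier.** By (2.3), the real and imaginary parts of $Q_{I_{j1}}(T)$ satisfy (A.1) with $\tan\Theta$ in place of $F$. The proof of Lemma A.4, with $\kappa=Ch_0^s$, gives $\widehat\tau-\tan\Theta(T,w_0)=O_p(h_0^s)$. Now use (2.1), the Lipschitz continuity of $\theta$ and $\arctan$, and $h_0^s\le C\varepsilon_n(\mu(w_0))$. ∎

### A.5 Lower bounds

Let $H^2=\int(\sqrt{dP}-\sqrt{dP'})^2$ be the squared Hellinger distance. We use Le Cam's bound in the following form. Suppose that two mixtures of sample laws have $H^2\le1/4$, and that their target values are separated by $2d$. Then every estimator errs by at least $d$, with probability at least $1/4$, under some component.

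**Lemma A.5.** *Let $T$ be a sufficiently small constant and $h\le1$. Let $\mu_0,\mu_1:\mathcal C\to[0,2]$ agree outside $w_0+[-h,h]^q$ and satisfy $|\mu_1^k-\mu_0^k|\le\rho$, where $\rho>0$. The following structures exist and satisfy (A1) and (A2).*

*(i) Two structures, indexed by $i=0,1$, with mean inefficiency $\mu_i$ and frontier $m=\mu_i$, whose sample laws have $H^2\le Cnh^q\rho^2$. For half-normal $G$, their noise can be normal.*

*(ii) If $\rho\le ch^\alpha$, two finite mixtures of structures with mean inefficiency $\mu_i$, $\|m-\mu_i\|_{(\alpha)}\le1$ and $|m-\mu_i|\le C\rho$, whose sample laws have $H^2\le Cn^2h^q\rho^{2+q/\alpha}$.*

*Proof.* Take $W$ uniform on $\mathcal C$.

**Step 1: a family of densities.** Let $f_*$ be the average of the density $(1-\cos y)/(\pi y^2)$ and its two translates by $\pm\pi$. It is symmetric, $f_*(y)\asymp(1+y^2)^{-1}$, and its characteristic function $\varphi_*$ vanishes outside $[-1,1]$.

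For $M\in C^2[-2,2]$ with $M(-t)=\overline{M(t)}$, let $f_M$ be the inverse Fourier transform of $\varphi_*M$. Multiply $M$ by a smooth cutoff supported in $(-2,2)$ and equal to one on $[-1,1]$. Two integrations by parts bound the inverse transform of this product by $C\|M\|_{C^2}(1+y^2)^{-1}$. Convolving with $f_*$ gives
$$|f_M|\le C_*\|M\|_{C^2}f_* .$$

Call $M$ *admissible* if $M(0)=1$ and $\|M-1\|_{C^2}\le1/(2C_*)$. Then $f_M$ is a probability density between $f_*/2$ and $3f_*/2$. It is symmetric if $M$ is real. For two admissible multipliers,

$$H^2(f_M,f_{\tilde M})\le C\|M-\tilde M\|_{C^2}^2. \tag{A.10}$$

We construct the law of $\tau Y$ for a small constant $\tau>0$, and put $\sigma_i=\tau\mu_i(w)$. If $\tau Y$ has an admissible conditional density, then $E(1-\cos tY\mid W)\le\frac32\{1-\varphi_*(t/\tau)\}$. Hence (A2) holds for small $T$.

**Step 2: part (i).** Give $\tau V$ the real multiplier $1/|\varphi(\sigma_it)|$. With $m=\mu_i$, the variable $\tau Y$ has multiplier $e^{\mathrm i\theta(\sigma_it)}$. As $\tau\to0$, both multipliers tend uniformly to 1 in $C^2$, so both are admissible.

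Put $\Delta(t)=\theta(\sigma_1t)-\theta(\sigma_0t)$. Then $\Delta(t)/t=\int_{\sigma_0}^{\sigma_1}\theta'(xt)\,dx$. For $l\le2$ and $|t|\le2$ we have $|x^l\theta^{(l+1)}(xt)|\le Cx^{k-1}$. Thus

$$\|\Delta\|_{C^2}+\|\Delta/t\|_{C^2}\le C\rho. \tag{A.11}$$

By (A.10), the conditional laws have $H^2\le C\rho^2$ inside the window. They coincide outside it. Subadditivity of $H^2$ over observations proves the bound.

**Step 3: normal noise.** Let $G$ be half-normal. Let $\bar U=1-U_0$ have density $f$ and variance $v$. For a function $g$ with $Eg(\bar U)=0$, put
$$\mathcal Tg(x)=-f(x)^{-1}\int_{-\infty}^xgf,\qquad x\le1.$$
Integration by parts gives the Stein identity $E[g(\bar U)\phi(\bar U)]=E[\mathcal Tg(\bar U)\phi'(\bar U)]$. By Mills' inequality, $\mathcal Tg$ is bounded if $g$ grows at most linearly. In particular $\mathcal T\mathrm{id}$ has mean $v$, and $g_0=\mathcal T(\mathcal T\mathrm{id}-v)$ is bounded.

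For $\mu\in[0,2]$, take $Y=\mu\bar U+V$ with $V\sim N(0,\varsigma^2)$ and $\varsigma^2=1+v(4-\mu^2)$. Then $Y$ has mean zero and constant variance, so (A2) holds for small $T$. For smooth compactly supported $\phi$,
$$\partial_\mu E\phi(Y)=E[\bar U\phi'(Y)]-v\mu E\phi''(Y)=\mu^2E[g_0(\bar U)\phi'''(Y)].$$
Three Gaussian integrations by parts turn the right side into
$$\mu^2\varsigma^{-3}E\big[g_0(\bar U)\{(V/\varsigma)^3-3V/\varsigma\}\phi(Y)\big].$$
The Fisher information for $\mu$ is therefore at most $C\mu^4$. Integrating its square root gives $H\le C|\mu_1^3-\mu_0^3|$ for the conditional laws. We conclude as in Step 2.

**Step 4: part (ii).** Let $\psi:\mathbb R^q\to[0,1]$ be smooth, supported in $(-1,1)^q$ and equal to one on $[-1/2,1/2]^q$. For $\delta\le h$ and independent uniform signs $\epsilon_l$, set
$$\zeta(w)=\sum_{l\in\mathbb Z^q,\ |l|_\infty\le h/\delta+1}\epsilon_l\,\psi\big((w-w_0)/\delta-l\big).$$
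This field is symmetric in law, with $|\zeta|\le2^q$ and $\|\zeta\|_{(\alpha)}\le C\delta^{-\alpha}$. It vanishes outside $w_0+[-3h,3h]^q$, and $E_\zeta\zeta(w)^2\ge1$ on the window. Its restrictions to sets more than $2\delta$ apart in the maximum norm are independent.

Put $\eta=K\rho$ for a large constant $K$. At each $w$ define the real even functions
$$\Lambda(t)=\frac{\cos\Delta(t)}{E_\zeta\cos(t\eta\zeta)},\qquad B(t)=\frac{\sin\Delta(t)}{E_\zeta\{\zeta\sin(t\eta\zeta)\}},$$
with $B=0$ outside the window. Writing $\operatorname{sinc}x=\sin x/x$, we have on the window
$$B=\frac{(\Delta/t)\operatorname{sinc}\Delta}{\eta\,E_\zeta\{\zeta^2\operatorname{sinc}(t\eta\zeta)\}} .$$
For small $\eta$, the last expectation is at least $1/2$ and is bounded in $C^2$. By (A.11), $\|B\|_{C^2}\le C/K$ and $\|\Lambda-1\|_{C^2}\le C\eta^2$. Also $\Lambda(0)=1$ and $B(0)=0$.

Given $\zeta$, define the structures as follows.

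* Under hypothesis 0, $m=\mu_0+\eta\zeta/\tau$, and $\tau V$ has multiplier $(\Lambda+\zeta B)/|\varphi(\sigma_0t)|$.
* Under hypothesis 1, $m=\mu_1$, and $\tau V$ has multiplier $(1+\zeta B)/|\varphi(\sigma_1t)|$.

Both noise multipliers are real. The multipliers of $\tau Y$ are
$$M_0=e^{\mathrm i\theta(\sigma_0t)}e^{\mathrm it\eta\zeta}(\Lambda+\zeta B),\qquad M_1=e^{\mathrm i\theta(\sigma_1t)}(1+\zeta B).$$
Choose $\tau$ small and then $K$ large. Take $\delta=(K'\rho)^{1/\alpha}$, with $K'$ so large that $\|\eta\zeta/\tau\|_{(\alpha)}\le1$. If the constant in $\rho\le ch^\alpha$ is small, then $\delta\le h$ and all four multipliers are admissible. Moreover $\|M_0-M_1\|_{C^2}\le C\rho$, and $M_0=M_1$ outside $w_0+[-3h,3h]^q$.

By symmetry of $\zeta$,
$$E_\zeta\{e^{\mathrm it\eta\zeta}(\Lambda+\zeta B)\}=\cos\Delta+\mathrm i\sin\Delta .$$
Hence $E_\zeta M_0=E_\zeta M_1$. A single response thus has exactly the same conditional law under the two mixtures.

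Condition on the design, and join two observations if their covariates are within $2\delta$ in the maximum norm. Under each mixture, the responses in different connected components are independent. Isolated observations contribute nothing to $H^2$. For any other component, use the same $\zeta$ under both hypotheses. Joint convexity, subadditivity and (A.10) bound its contribution by $C\rho^2$ times the number of its points in $w_0+[-3h,3h]^q$. The expected number of non-isolated points in that cube is at most $Cn^2h^q\delta^q$. Averaging over the design proves (ii). ∎

*Proof of Theorem 4(ii) and (iii).* Put $\psi_\ell(u)=u_\ell\psi(u)$. For a small constant $c_0$, take
$$\mu_0=a,\qquad \mu_1(w)=a\exp\{c_0h^s\psi_\ell((w-w_0)/h)\}.$$
The structures of Lemma A.5 belong to $\mathcal E(a)$. Their values of $b$ are $0$ and $c_0h^{s-1}$, and we may take $\rho=Cc_0a^kh^s$.

With $h=\min(1,h_*)$, Lemma A.5(i) gives $H^2\le Cc_0^2\le1/4$. This proves (ii).

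For (iii), note that $a^kh_*^s=(nh_*^q)^{-1/2}$. If (4.4) fails, then $\vartheta_n=n(a^kh_*^s)^{q/\alpha}$ tends to zero along a subsequence. Take $h=K_nh_*$. Lemma A.5(ii) applies when $h\le1$, because $\alpha\le s$ and $c_0$ is small. It gives
$$H^2\le CK_n^{q+2s+sq/\alpha}\vartheta_n .$$
Let $K_n\to\infty$ so slowly that this bound and $h$ both tend to zero along the subsequence. The separation $c_0K_n^{s-1}h_*^{s-1}$ is then of larger order than the rate in (i). ∎

*Proof of Theorem 1(ii) and (iii).* Take $\mu_0=x$ and $\mu_1(w)=x+c_0h^s\psi((w-w_0)/h)$. For small $c_0$, the structures of Lemma A.5 belong to $\mathcal F$.

For (ii), choose $h^s=\varepsilon_n(x)$ and $\rho=Cc_0h^s(x+h^s)^{k-1}$. Lemma A.5(i) gives
$$H^2\le Cc_0^2\big(nh^{q+2s}x^{2k-2}+nh^{q+2ks}\big)\le Cc_0^2\le1/4 .$$
Both $m(w_0)$ and $\mu(w_0)$ are separated by $c_0h^s$.

For (iii), choose $x=0$, $\rho=c_0^kh^{ks}$ and $h=n^{-2/(2ks+(k+1)q)}$. Lemma A.5(ii) gives $H^2\le1/4$ for small $c_0$. Both targets are separated by at least $c_0h^s-C\rho$, which exceeds $c_0h^s/2$ for large $n$. The ratio $h^s/\varepsilon_n(0)$ tends to infinity exactly when $q>2ks/(k-1)$. ∎
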